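# Nearly ETH-Tight Bounds for Exact Pareto Optimization of Timing-Driven Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A timing-driven routing tree trades total wirelength against the longest source-sink path. The exact algorithm behind PatLabor computes this tradeoff on the Hanan grid in $O^*(3^n|S|^2)$ time, where $n$ is the number of pins and $|S|$ is the size of the largest intermediate Pareto set. We determine how far this bound can be improved. Consider nets with $b$-bit integer coordinates, where $\log n\le b\le n$. Under the Exponential Time Hypothesis (ETH), even deciding whether the Pareto frontier is a single point takes $2^{\Omega(\sqrt{nb})}$ time, on or off the Hanan grid. We nearly match this with an algorithm that computes the whole Hanan-grid frontier in $2^{O(\sqrt{nb\log(2n/b)})}$ time. Hence the base 3 can be replaced by any constant above 1, at the price of a factor polynomial in the coordinate range, whereas a running time of $O^*(2^{o(n)}|S|^{O(1)})$ would refute ETH.**

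## I. Introduction

Given a source and a set of sinks in the rectilinear plane, timing-driven routing seeks Steiner trees that are short and also have short source-sink paths. Chen, Yao, and Yin [1] proposed computing the entire Pareto frontier of these two objectives. Their method, PatLabor, generates its lookup tables with Pareto-DW, a bicriterion version of the Dreyfus-Wagner algorithm [2]. Pareto-DW takes $O^*(3^n|S|^2)$ time, where $|S|$ is the largest frontier size among its subproblems [1, Theorem 3].

There is reason to hope for much better. Rectilinear Steiner minimum trees (RSMT) and minimum arborescences (RSMA) can both be computed in $O^*(2^{O(\sqrt n\log n)})$ time, for any coordinate precision [3]. We show that under ETH this speedup does not extend to the tradeoff between wirelength and delay, whose complexity depends on the precision.

**Why does precision matter?** Subexponential algorithms cut a tree at a few places and enumerate what happens at each cut. With a delay bound, a cut wire carries an arrival time, which is a number of about $b$ bits. We build nets from about $n/b$ cells of $O(b)$ pins each, in which one arrival time per cell checks $\Theta(b)$ Boolean constraints at once. A square array of such cells encodes a formula of size about $b\sqrt{n/b}=\sqrt{nb}$.

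### A. Our Contributions

The results below concern nets with at most $n$ pins and $b$-bit integer coordinates.

- For $\log n\le b\le n$, we prove under ETH that $2^{\Omega(\sqrt{nb})}$ time is needed to decide whether one tree minimizes both objectives. This holds even if both minimum values are given, and whether or not Steiner points must lie on the Hanan grid. (Section III)
- In the same range, we compute the Hanan-grid frontier in $2^{O(\sqrt{nb\log(2n/b)})}$ time. With unrestricted Steiner points, we find a shortest tree for any integer delay bound within the same time. The two exponents differ by a factor $O(\sqrt{\log(2n/b)})$. (Section IV)
- For coordinates below $U$ and any $0<\gamma\le1$, we compute the Hanan-grid frontier in $O(2^{\gamma n}U^c)$ time with $c=O(\gamma^{-1}\log(2/\gamma))$. Under ETH, $c=\Omega(1/\gamma)$ is necessary for small $\gamma$, also when $U$ is replaced by $|S|$. (Section V)

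### B. Comparisons with Related Work

**Rectilinear Steiner trees.** Garey and Johnson [4] proved RSMT NP-hard, and we borrow their use of closely spaced pins to force wires. The RSMT reduction of Kisfaludi-Bak, Nederlof, and Węgrzycki [5] gives a barrier at $2^{\Omega(\sqrt n)}$, which timing-driven routing inherits. Our bound is $2^{\Omega(\sqrt{n\log n})}$ already for $b=\lceil\log n\rceil$. Once $b=\omega(\log^2n)$, it exceeds the *upper* bound of [3] for RSMT and RSMA.

**Timing-driven routing trees.** Chen et al. [1, Theorem 1] give nets with exponentially large frontiers. Our lower bound concerns a yes-or-no question, so it does not come from output size. Zhu [6] proved the version without Steiner points weakly NP-hard by a linear-size reduction from Partition. Partition has a pseudopolynomial algorithm, so encoding one instance with $b$-bit numbers cannot give more than $2^{\Omega(b)}$. Maßberg [7] solves the bounded-delay problem in polynomial time when the topology is fixed. We know of no earlier subexponential exact algorithm for unrestricted topologies and general delay bounds.

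**Planar network design.** Marx, Pilipczuk, and Pilipczuk [8] show under ETH that Steiner tree in planar graphs has no algorithm subexponential in the number of terminals. They also move many bits through few terminals, but they design the host graph, whereas we can only place pins. Restricting a subset dynamic program to a small family of subsets is an idea from [8], [9]. Our intermediate problem is a form of weighted outdegree orientation, studied on planar graphs in [10]. Digit packing, H-trees, and rounding with a random shift are standard tools.

## II. Preliminaries

**Notations.** Logarithms are binary, and $O^*$ hides factors polynomial in the input length. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS.

| Symbol | Meaning |
|---|---|
| $P$, $r$ | The pins and the source |
| $n$, $b$ | Bounds on the number of pins and on the bits per coordinate |
| $w(T)$, $d(T)$ | Wirelength and delay of a tree $T$ |
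| $K$, $q$ | Side of the cell array, and number of items shared by adjacent cells |
| $h_e$, $C_v$ | Size of item $e$, and capacity of cell $v$ |

**Problem formulation.** An *$(n,b)$-net* is a set $P\subseteq\{0,\dots,2^b-1\}^2$ of at most $n$ pins, with a source $r\in P$. A routing tree $T$ is rooted at $r$. Its vertices are placed in the plane and include the pins, and its edges have $l_1$ lengths. The wirelength $w(T)$ is its total length, and the delay $d(T)$ is the largest tree distance from $r$ to a pin.

In the *Hanan model*, in which Pareto-DW operates, all vertices lie on the Hanan grid. In the *free model*, they may lie anywhere. We do not assume that the two models agree.

A tree is *ideal* if it minimizes both $w$ and $d$. An ideal tree exists exactly when the Pareto frontier is a single point.

The *bounded-delay problem* asks for a shortest tree with $d(T)\le D$, for a given integer $D$. The star centered at $r$ has minimum delay. Therefore every solution of this problem, and every Pareto-optimal tree, satisfies

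$$d(T)\le w(T)\le w(\text{star})\le 2n2^b. \tag{1}$$

**Complexity assumption.** An *exact formula* is a list of clauses, each a triple of variables with repetitions allowed. A clause is satisfied if exactly one of its three positions is true.

3-SAT reduces to this problem [12] with linear growth. Replace $x\vee y\vee z$ by $(\bar x,a_1,a_2)$, $(a_2,y,a_3)$, $(a_3,a_4,\bar z)$ with fresh variables $a_i$. Then express negations by clauses $(x,\bar x,f)$ and $(f,f,t)$. By the sparsification lemma [11], ETH thus gives a constant $\eta>0$ such that exact formulas with at most $M$ variables and $M$ clauses cannot be decided in $O(2^{\eta M})$ time.

## III. Lower Bounds for Timing-Driven Routing

**Theorem 1:** *Assume ETH. There is a constant $\varepsilon>0$ with the following property. Let $b(n)$ be an integer function, computable in time polynomial in $n$, with $\log n\le b(n)\le n$ and $b(n+1)\le2b(n)$ for all large $n$. In either model, no algorithm decides in $O(2^{\varepsilon\sqrt{n\,b(n)}})$ time whether an $(n,b(n))$-net has an ideal tree. This holds even if the minimum wirelength and minimum delay are part of the input.*

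The same bound follows for the bounded-delay problem. We first encode a formula as a load-balancing problem on a grid, and then realize the loads as delays.

### A. From formulas to grid balancing

**Definition 1 (Grid balancing):** An instance is a $K\times K$ array of cells, where $K\ge8$ is a power of two. Any two cells with a common side share exactly $q$ items. Item $e$ has a size $h_e\in[1,2)$, and cell $v$ has a capacity $C_v\in[0,2q+1]$. These numbers are multiples of $2^{-q}$. The instance is *feasible* if each item can be assigned to one of its two cells so that the total size $\mathrm{load}(v)$ received by each cell $v$ is at most $C_v$.

**Lemma 1:** *Given an exact formula with at most $M$ variables and $M$ clauses, and an integer $\beta\ge1$, one can build in $(M+\beta)^{O(1)}$ time an instance with $q=6\beta$ and $K\le12\lceil M/\beta\rceil$ that is feasible if and only if the formula is satisfiable.*

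*Proof:* Let $g=\lceil M/\beta\rceil$, and let $K$ be the power of two in $[6g,12g)$. View the cells as vertices of the grid graph on $\{0,\dots,K-1\}^2$. Index the variables by pairs $(i,t)$ and the clauses by pairs $(j,t)$, with $0\le i,j<g$ and $0\le t<\beta$. We define three kinds of colored subgraphs, called *tracks*.

- Variable $(i,t)$ has the boundary cycle of $[0,K-1]\times[2i+1,2i+2]$, with color $t$.
- Clause $(j,t)$ has the three full columns $x=6j,6j+2,6j+4$, joined along the bottom and top rows, with color $\beta+t$. This track consists of three paths from $(6j+2,0)$ to $(6j+2,K-1)$.
- If position $\sigma\in\{0,1,2\}$ of clause $(j,t)$ holds variable $(i,t')$, it has a *link*. This is the boundary cycle of $[6j+2\sigma,6j+2\sigma+1]\times[2i+1,2i+2]$, with color $2\beta+t$.

Tracks of the same color are vertex-disjoint. Each track holds one item on each of its edges. These items are distinct, except that a link uses its clause's item on its left edge and its variable's item on its top edge.

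Give each track a *quota* of 1 at each of its vertices, except that a clause track has quota 2 at its bottom branch vertex. The quotas of a track sum to its number of edges. An assignment *meets the quotas* if every vertex receives exactly its quota of the items of each track.

Direct each item toward the cell that receives it. The quotas of a cycle hold exactly when the cycle is directed consistently. Those of a clause hold exactly when one of its paths is directed upward and the other two downward. Interpret a clockwise variable cycle as "true". A link then says that its clause path goes upward if and only if its variable is true. So the quotas can be met if and only if the formula is satisfiable.

Now pack the quotas into numbers. Let $a_e$ be the sum of $4^{\text{color}}$ over the tracks holding $e$. Let $A_v$ be the sum of $\text{quota}\cdot4^{\text{color}}$ over the tracks through $v$. Then $\sum_ea_e=\sum_vA_v$. A vertex meets at most three items of each color, so adding their values $a_e$ causes no carries in base 4. The total value received by a cell is therefore below $4^{3\beta}=2^q$. It equals $A_v$ at every $v$ if and only if the quotas are met.

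Each grid edge carries at most $3\beta=q/2$ items so far. Add items with $a_e=0$ until it carries $q$, and set

$$h_e=1+2^{-q}a_e,\qquad C_v=\tfrac q2\deg(v)+2^{-q}A_v .$$

If the quotas can be met, distribute the added items so that every grid edge sends $q/2$ items to each end. Then every load equals its capacity.

Conversely, $\sum_eh_e=\sum_vC_v$, so a feasible assignment fills every cell exactly. Comparing fractional parts shows that each $v$ receives total value $A_v$. Thus the quotas are met. $\square$

### B. From grid balancing to a net

We draw a layout of axis-parallel *wires* and place pins along them. Coordinates are scaled to integers only at the end. Let $\Lambda=10(q+3)$, and represent cell $(i,j)$ by the square $[i\Lambda,(i+1)\Lambda]\times[j\Lambda,(j+1)\Lambda]$.

**The feed.** Put the source at $r=(K\Lambda/2,0)$ and run a wire up to the center of the array. For each aligned block of $2^t\times2^t$ cells with $t\ge2$, connect its center to the centers of its four quarters by an "H" with a horizontal crossbar. Call the centers of the aligned $2\times2$ blocks *hubs*.

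Every block is entered along its vertical midline, and its own H lies in its interior. So the feed is a tree without self-intersections, running along shared cell sides. Each hub is reached after exactly $\ell=3K/2-2$ cell sides.

**The collectors.** For a cell $v$, translate and reflect the axes, without exchanging them, so that the cell is $[0,\Lambda]^2$ and its hub is the origin. Its *collector* is the wire through

$$(0,0),\ (5,0),\ (5,\Lambda-5),\ (\Lambda-5,\Lambda-5),\ (\Lambda-5,5),\ (10,5),\ (10,5+\tau_v),$$

where $\tau_v=4q+3-2C_v\in[1,4q+3]$. The first segment is shared by two cells. The collector has length $4\Lambda-35+\tau_v$, and we call its endpoint $p_v$.

**The switches.** On each shared side, place one *switch* per item, at offsets $20,30,\dots,\Lambda-20$. For item $e$, take local coordinates centered at its switch, with the side on the $x$-axis. The two collectors then run along $y=\pm5$. Make the following changes (Figure 1).

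1. In the upper collector, replace the segment from $(-1,5)$ to $(1,5)$ by a *detour* through $(-1,5+h_e)$ and $(1,5+h_e)$. Mirror this in the lower collector.
2. If the side is not part of the feed, add the isolated wire $\{0\}\times[-4,4]$, called an *island*.
3. If the side is part of the feed, open a *gap* by removing the feed between $(-1,0)$ and $(1,0)$. Add the two *plates* $\{\pm1\}\times[-1,1]$ to the feed. Add two islands, $\{0\}\times[2,4]$ and $\{0\}\times[-4,-2]$.

```
  y =  6    . . # # # . .
       5    # # # S # # #    collector
       4    . . . I . . .
       3    . . . I . . .
       2    . . . I . . .
       1    . . # B # . .
       0    # # # . # # #    feed
      -1    . . # B # . .
      -2    . . . I . . .
      -3    . . . I . . .
      -4    . . . I . . .
      -5    # # # S # # #    collector
      -6    . . # # # . .
```

Fig. 1. A switch on the feed, with $h_e=1$ and $|x|\le3$. Pins are marked # and I (islands). A Steiner point at S shortcuts a detour, and one at B bridges the gap.

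**The anchor.** Put

$$D_0=\ell(\Lambda+2q)+4\Lambda-35,\qquad D=D_0+4q+3,$$

and run a wire of length $D$ straight down from $r$.

**The pins.** The set $P$ consists of all ends and corners of wires, all points of horizontal segments with integer $x$, and all points of vertical segments with integer $y$. Thus $|P|=O(K^2q)$.

The end of the anchor has distance $D$ from $r$. Every pin in the array has distance at most $3K\Lambda/2\le D$. So the minimum delay is $D$.

Suppose there are $m$ islands and $m'$ gaps. The layout is a forest with $1+m+m'$ components. Define

$$W=(\text{total length of the layout})+2m+m'.$$

**Lemma 2:** *Every assignment of the items yields a tree in the Hanan model with wirelength $W$. If the assignment respects the capacities, this tree has delay $D$.*

*Proof:* Start from the layout. Consider a switch whose item is assigned, by symmetry, to the lower cell. Join the point $(0,5)$ to $(\pm1,5)$ and $(0,4)$, and delete the unit edge from $(0,5+h_e)$ to $(1,5+h_e)$. If the switch has a gap, also join $(0,-1)$ to $(\pm1,-1)$ and $(0,-2)$.

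The result is a tree whose Steiner points lie on the Hanan grid. Its length exceeds that of the layout by $2(m-m')+3m'=2m+m'$.

Crossing a gap adds 2 to a path length. Collector $v$ takes exactly the detours of the items assigned to $v$, and each adds $2h_e$. So the tree distance from $r$ to $p_v$ is

$$D_0+\tau_v+2\,\mathrm{load}(v)=D+2(\mathrm{load}(v)-C_v). \tag{2}$$

Any pin that is not on the anchor or on one of these paths branches off such a path inside a switch. It lies within tree distance 9 of the branch point, while the path continues for at least 10. The claim follows. $\square$

### C. Analysis of minimum-wirelength trees

A free tree may place Steiner points between the lattice lines, and the pins themselves have fractional coordinates. We handle both issues by averaging over lattice roundings.

**Lemma 3:** *Every tree $T$ in the free model has $w(T)\ge W$. If $w(T)=W$ and $d(T)\le D$, the grid balancing instance is feasible.*

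*Proof:* For $\theta\in[0,1)$, let $\rho_\theta(x,y)=(\lfloor x+\theta\rfloor,\lfloor y+\theta\rfloor)$ in global coordinates. This map fixes integer coordinates. As a point traverses an axis-parallel segment, its image makes unit lattice steps. For uniform $\theta$, the expected number of steps is the length of the segment.

Let $P_\theta=\rho_\theta(P)$. Rounding changes only the detours and the last segments of the collectors. A detour gets depth 1 or 2, with mean $h_e$. A last segment gets an integer length with mean $\tau_v$. The set $P_\theta$ consists of all lattice points of this rounded layout, and any two of them at distance 1 are consecutive on a wire. The rounded layout is still a forest with $1+m+m'$ components, so its length is $|P_\theta|-1-m-m'$. Hence

$$W=\mathbb E\,[\,|P_\theta|+m-1\,]. \tag{3}$$

Draw each edge of $T$ as an L-shape. Let $V_\theta$ be the image of the drawing under $\rho_\theta$, and let $G_\theta$ join the points of $V_\theta$ at distance 1. The steps made along the edges of $T$ form a connected spanning subgraph of $G_\theta$. Therefore

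$$w(T)\ge\mathbb E\,[\,|V_\theta|-1\,],\qquad \mathrm{dist}_T(r,p_v)\ge\mathbb E\,[\,\mathrm{dist}_{G_\theta}(r,\rho_\theta(p_v))\,]. \tag{4}$$

*Step 1: wirelength.* No point of an island is adjacent to a point of $P_\theta$ outside that island. So each island has a neighbor in $V_\theta\setminus P_\theta$, which we call a *plug*. Neighbors of different islands have distance at least 2. Thus $|V_\theta|\ge|P_\theta|+m$, and (3) and (4) give $w(T)\ge W$.

From now on suppose $w(T)=W$. Then almost every $\theta$ is *tight*, meaning that $V_\theta$ consists of $P_\theta$ and exactly one plug per island.

*Step 2: the graph for a tight $\theta$.* No two plugs are adjacent. In switch coordinates, a plug is of one of three kinds.

- A *shortcut* lies at $(0,\pm5)$. Outside its island, it touches only points of one detour.
- A *bridge* lies at $(0,\pm1)$ in a switch with a gap. Outside its island, it touches only one tip of each plate.
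- Any other plug touches at most one point outside its island.

By connectivity, each plug thus touches exactly one of the feed and the two collectors. We say that its island *hangs from* that wire.

Islands and plugs of the third kind are dead ends. Removing them leaves the rounded feed, collectors, and anchor, together with some shortcuts and bridges. These wires would form a tree if the gaps were closed, and each shortcut or bridge acts on one wire within one switch. Two facts follow.

(a) Every gap has a bridge.

(b) The distance from $r$ to $\rho_\theta(p_v)$ is at least $D_0$, plus the rounded value of $\tau_v$, plus twice the total rounded depth of the detours of collector $v$ that have no shortcut.

*Step 3: each island hangs from the same wire for all tight $\theta$.* Fix an island and use its switch coordinates. For a tight $\theta$, consider the island's component in the part of $G_\theta$ with $|x|\le3$. It consists of the local piece of the wire from which the island hangs, together with the islands and plugs of this switch attached to that piece. It does not contain $r$.

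Consequently, the drawn path in $T$ from a fixed pin of the island to $r$ reaches $|x|=3$. Let $z$ be its first such point, which does not depend on $\theta$. The point $\rho_\theta(z)$ lies in the component just described and has $|x|=3$. Its $y$-coordinate is therefore $5$, $0$, or $-5$, according to the wire. Rounding changes a coordinate by less than 1, so $z$ determines the wire.

*Step 4: the assignment.* No switch has islands hanging from both collectors. Indeed, a switch without a gap has just one island, and in a switch with a gap one island hangs from the feed by (a).

Assign each item to a cell whose collector has no island of that switch hanging from it. By Step 3, the corresponding detour has no shortcut for any tight $\theta$. Averaging (b) and using (4), we find that $\mathrm{dist}_T(r,p_v)$ is at least the quantity in (2). So $d(T)\le D$ forces $\mathrm{load}(v)\le C_v$ for every $v$. $\square$

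*Proof of Theorem 1:* By Lemmas 1–3, in both models the net has minimum wirelength $W$ and minimum delay $D$. It has an ideal tree if and only if the formula is satisfiable.

Scale the net by $2^q$ and translate it. For an absolute constant $c\ge12$, it has at most $c(M^2/\beta+\beta)$ pins, with nonnegative integer coordinates below $c(M+\beta)2^{6\beta}$.

For large $M$, take the least $n$ with $n\,b(n)\ge8c^2M^2$, and write $b=b(n)$. The growth condition gives $nb\le32c^2M^2$. Choose $\beta=\lceil b/(4c)\rceil$, which is at most $b/(2c)$ for large $M$. The number of pins is then at most

$$4c^2M^2/b+b/2\le n.$$

Since $M,\beta\le\sqrt{nb}$ and $\log n\le b$, the logarithm of the coordinate bound is at most

$$\log(2c\sqrt{nb})+6\beta\le b/2+O(\log b)+b/4\le b.$$

We have built an $(n,b)$-net in time polynomial in $M$, with $\sqrt{nb}\le6cM$. The theorem follows with $\varepsilon=\eta/(6c)$. $\square$

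## IV. A Nearly Optimal Algorithm for Timing-Driven Routing

**Theorem 2:** *Let $\log n\le b\le n$. In either model, the bounded-delay problem on $(n,b)$-nets can be solved deterministically in $2^{O(\sqrt{nb\log(2n/b)})}$ time. In the Hanan model, the whole Pareto frontier can be computed within the same bound.*

In the Hanan model all delays are integers. By (1), the frontier is obtained from $2^{O(b)}$ bounded-delay instances, so it suffices to prove the first statement. We may assume $|P|\ge2$, that the star meets the bound $D$, and that $D\le2n2^b$.

For the free model we use a result of Maßberg [7, Conclusion 2]: for a fixed topology with integer terminals and feasible integer path-length bounds, some shortest feasible embedding is half-integral. Projecting onto the bounding box of $P$ increases no length. So in both models we may restrict vertices to a set $X\times Y$ of half-integral points in that box. Let $\Gamma$ be the grid graph on $X\times Y$. A *rectangle* is the product of an interval of $X$ and an interval of $Y$.

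Recording one cut of the tree costs $O(b)$ bits, which can be much more than describing one rectangle. We therefore use separators that go around whole pieces of the tree and cut it rarely.

### A. Decomposing an optimal tree

**Lemma 4:** *(a) The complement of $s$ disjoint rectangles in $X\times Y$ can be partitioned into at most $4s+1$ rectangles, each made of maximal vertical runs of the complement.*

*(b) One can list, in $O^*((2+n/s)^{O(s)})$ time, a family $\mathcal F_s$ of $(2+n/s)^{O(s)}$ subsets of $P$ that includes the intersection of $P$ with every union of at most $s$ disjoint rectangles.*

*Proof:* (a) Sweep the columns, maintaining the maximal uncovered runs. Process the ends and starts of rectangles one at a time. Each of the at most $2s$ events creates at most two runs. Each run forms a rectangle over the columns in which it survives.

(b) Shrink each rectangle that contains pins to their bounding box, and select at most four pins that determine this box. Scan the selected pins in lexicographic order. Call a box *open* from its first selected pin to its last.

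When a pin $p$ is scanned, all open boxes meet the vertical line through $p$, so their $y$-ranges are disjoint. Suppose $p$ is not the first pin of its box. Then, among the first pins of the open boxes, that of its own box is either the nearest at or above the height of $p$, or the nearest below.

The boxes are thus determined by the selected pins and three bits per pin: first or not, last or not, above or below. Enumerate these $\sum_{i\le4s}\binom ni8^i=(2+n/s)^{O(s)}$ codes, and discard those that fail to decode. $\square$

**Lemma 5:** *Some optimal tree $T$ has $O(n)$ vertices at distinct points, maximum degree at most four, and only pins as leaves. Moreover, $X\times Y$ has a partition into regions $R_v\ni v$, one per vertex of $T$. Each region is connected in $\Gamma$ and is a disjoint union of at most three rectangles. Adjacent vertices have adjacent regions.*

*Proof:* Take an optimal tree, delete Steiner leaves, and bypass Steiner vertices of degree two. Fewer than $2n$ edges remain. Draw them as L-shapes in $\Gamma$. A shortest-path tree of their union meets the delay bound. By optimality, the union is itself a tree $T$ whose leaves are pins.

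Every bend of $T$ is an end of one of the at most $4n$ drawn segments. So $T$ has $O(n)$ pins, bends, and branch points, which we take as its vertices. Each vertex, together with the grid points strictly inside its parent edge, forms a rectangle.

By Lemma 4(a), the grid points off $T$ split into $O(n)$ rectangles made of maximal vertical runs. Every column meets $T$, so each of these rectangles has a point of $T$ immediately above or below it. Attach the rectangle to one such point, and make that point a vertex by subdividing if needed. A vertex receives at most two rectangles.

In the subdivided tree, let $R_v$ consist of $v$, the grid points strictly inside its parent edge, and the rectangles attached to $v$. These regions have the stated properties. $\square$

**Lemma 6:** *Let $1\le L\le n$ be an integer. The tree $T$ of Lemma 5 can be cut at some marked vertices into edge-disjoint subtrees $T_1,\dots,T_N$, called pieces, with the following properties. Say that a piece owns all its vertices except its top vertex.*

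1. *The top vertex of each piece is marked. The piece owns at most $L$ vertices, of which at most one is marked.*
2. *For every $i$, at most $k=\Theta(\sqrt{n/L})$ vertices lie both in $T_1\cup\dots\cup T_i$ and in a later piece.*
3. *For every $i$, the pins owned by $T_1,\dots,T_i$ form a member of $\mathcal F_s$, where $s=\Theta(\sqrt{nL})$.*

*Here $k$ and $s$ depend only on $n$ and $L$.*

*Proof:* Working bottom-up, mark a vertex when it and the descendants reachable from it through unmarked vertices number at least $L$, not counting marked descendants. Also mark $r$. This gives $O(n/L)$ marks. Then mark the lowest common ancestors of all pairs of marked vertices, which at most doubles the count.

Cut $T$ so that marked vertices become leaves of the pieces. There are $N=O(n/L)$ pieces, each with fewer than $L$ unmarked vertices. If a piece owned two marked vertices, their lowest common ancestor would be unmarked. This proves property 1.

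The vertices owned by a piece are connected in $T$, so the union of their regions is connected in $\Gamma$. Contract these unions and delete $R_r$. This gives a planar graph $H$ on the pieces.

Every $N$-vertex planar graph has a set of $O(\sqrt N)$ vertices that separates it into two sides of at most $2N/3$ vertices each [13]. Order $H$ by listing such a separator first, followed by each side in recursive order. Every prefix then contains $O(\sqrt N)$ *boundary pieces*, meaning pieces with a neighbor in $H$ outside the prefix.

Let $v\ne r$ lie both in a piece of the prefix and in a later piece. Its owner is adjacent in $H$ to every other piece containing $v$. Hence $v$ lies in a boundary piece. A piece contains at most two marked vertices, so property 2 follows.

For property 3, remove $R_r$ and the regions of the boundary pieces. These form $O(L\sqrt N)=O(\sqrt{nL})$ disjoint rectangles. Partition the rest of the grid by Lemma 4(a). No edge of $\Gamma$ joins the region of a remaining prefix piece to that of a later piece. So each new rectangle lies entirely inside or entirely outside the union of the prefix regions.

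That union therefore consists of $O(\sqrt{nL})$ disjoint rectangles. Every pin lies in its own region, so the union contains exactly the pins owned by the prefix. $\square$

### B. The dynamic program

A *label* is a pair $(p,t)$ with $p\in X\times Y$ and a half-integral *time* $t\in[0,D]$. For $p\ne p'$, draw an arc of cost $\|p-p'\|_1$ from $(p,t)$ to $(p',t+\|p-p'\|_1)$ whenever both are labels. This gives an acyclic digraph of size $2^{O(b)}$.

For a label $u$, a set $Z$ of pins, and an optional label $v$, let $\mathrm{cost}(u,Z,v)$ be the minimum cost of an arc set through which $u$ reaches $v$ and some label of each pin in $Z$. This is a directed Steiner tree problem with at most $|Z|+1$ targets. The Dreyfus-Wagner recurrence [2] solves it in $3^{|Z|}2^{O(b)}$ time.

A *state* is a triple $(Q,A,B)$. Here $Q\in\mathcal F_s$ is the set of sinks served so far, and $A$ is a set of at most $k+2$ active labels. The subset $B\subseteq A$ holds the labels that still need an incoming path.

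**Algorithm Pareto-Sep:** Find a cheapest sequence of the following moves from $(\emptyset,\emptyset,\emptyset)$ to $(P\setminus\{r\},\emptyset,\emptyset)$.

1. *Open.* Add a label to $A$. Also add it to $B$, unless it is $(r,0)$. This move is free.
2. *Buy.* Choose $u\in A$ and $Q'\in\mathcal F_s$ with $Q\subseteq Q'$ and $|Q'\setminus Q|\le L$. Optionally choose $v\in B$ with a later time than $u$. Pay $\mathrm{cost}(u,Q'\setminus Q,v)$, replace $Q$ by $Q'$, and remove $v$ from $B$.
3. *Close.* Remove a label of $A\setminus B$ from $A$. This move is free.

*Proof of Theorem 2:* Consider any complete sequence of moves. Every opened label other than $(r,0)$ is reached through bought arcs from an opened label of smaller time. By induction on time, all opened labels are reachable from $(r,0)$, and hence so is a label of every sink. The bought arcs thus contain a routing tree with delay at most $D$ and wirelength at most the amount paid.

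Conversely, take the pieces of Lemma 6. Label each marked vertex with its position and its tree distance from $r$. This distance is at most $D$ because all leaves are pins. Buy the pieces in order, opening each label just before its first piece and closing it just after its last. Properties 1–3 make these moves legal, and their total cost is at most $w(T)$. So the algorithm returns an optimum.

For the running time, let $\mu=\log(2n/b)$, so that $1\le\mu\le2b$. Choose $L=\lceil b/\mu\rceil=\Theta(b/\mu)$. Then $s=\Theta(\sqrt{nb/\mu})$, $k=\Theta(\sqrt{n\mu/b})$, and $\log(2+n/s)=O(\mu)$. The logarithm of the number of states is

$$O\big(s\log(2+n/s)+bk\big)=O(\sqrt{nb\mu}).$$

Since $L\le b\le\sqrt{nb\mu}$, all moves can be listed and priced in $2^{O(\sqrt{nb\mu})}$ time. A shortest-path computation on the states finishes within the same bound. $\square$

## V. Consequences for Pareto-DW

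We now compare the two theorems with the bound $O^*(3^n|S|^2)$. In this section nets have $n$ pins with coordinates in $\{0,\dots,U-1\}$, where $U\ge2$, and frontiers are taken in the Hanan model.

**Corollary 1:** *(a) For every $\gamma\in(0,1]$, the frontier can be computed in $O(2^{\gamma n}U^c)$ time with $c=O(\gamma^{-1}\log(2/\gamma))$.*

*(b) Assume ETH, and let $0<\gamma\le\varepsilon/2$ with $\varepsilon$ from Theorem 1. If the frontier can be computed in $O^*(2^{\gamma n}U^c)$ or $O^*(2^{\gamma n}|S|^c)$ time, then $c\ge\varepsilon^2/(4\gamma)$. In particular, $O^*(2^{o(n)}|S|^{O(1)})$ time is impossible.*

*Proof:* (a) Let $b=\lceil\log\max\{U,n\}\rceil$. Since $n\le U^2$, we have $b=O(\log U)$. If $b>n$, treat the net as a $(b,b)$-net, for which Theorem 2 gives $2^{O(b)}$ time.

Otherwise put $x=n/b$. The exponent in Theorem 2 is $O(b\sqrt{x\log2x})$. This is at most $\gamma n$ once $x$ exceeds a threshold of order $\gamma^{-2}\log(2/\gamma)$. Below that threshold, it is $O(b\gamma^{-1}\log(2/\gamma))$.

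(b) Applying (1) to the subproblems of Pareto-DW gives $|S|=O(nU)$, so it suffices to treat the first running time. Let $\delta=(2\gamma/\varepsilon)^2\le1$ and $b(n)=\lceil\delta n\rceil$. On $(n,b(n))$-nets, the algorithm takes $O^*(2^{(\gamma+c\delta)n})$ time. Theorem 1 excludes $O(2^{2\gamma n})$ time on these nets. Hence $c\delta\ge\gamma$. $\square$

A small final frontier does not help either.

**Corollary 2:** *Under ETH, there is no function $f$ for which the frontier $F$ can be computed in $O^*(2^{o(n)}f(|F|))$ time.*

*Proof:* Run such an algorithm on an $(n,n)$-net for $2^{\varepsilon n/2}$ steps. Accept if it stops and outputs a single point. As $f(1)$ is a constant, this decides for all large $n$ whether an ideal tree exists, contradicting Theorem 1. $\square$

## VI. Conclusion

Under ETH and for $\log n\le b\le n$, the best possible exponent for exact bounded-delay routing, and for the Hanan-grid frontier, lies between $\Omega(\sqrt{nb})$ and $O(\sqrt{nb\log(2n/b)})$. Both problems are solvable in subexponential time when $b=o(n)$. Under ETH, however, every algorithm that is polynomial in the Pareto set size must remain exponential in $n$, as Pareto-DW is.

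These are asymptotic worst-case results, and we make no claim about practical speed on small nets. Two questions remain open: whether the factor $\sqrt{\log(2n/b)}$ can be removed, and whether the same lower bound holds for trees without Steiner points.
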